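# The Age-of-Information Gain of Coding over Multi-Path Routing in Directed, Full-Duplex, and Half-Duplex Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender generates batches of data periodically and must deliver every batch to one receiver, over reliable links with given bandwidths and delays. Liu, Zeng, and Chen minimized the peak/average Age-of-Information (AoI) of this task over fractional multi-path routing, subject to throughput requirements. In their model, we determine up to constant factors how far the routing optimum can be from that of arbitrary zero-error network codes.

Suppose routing is given $1+\epsilon$ times the bandwidth, where $0<\epsilon\le 1/2$. The worst-case ratio of the two optima is $\Theta(\epsilon^{-1/2})$ in directed networks, and $\Theta(\log(1/\epsilon))$ in networks of symmetric full-duplex links. More generally, it is $\Theta(\min\{\epsilon^{-1/2},\,\beta+\log(1/\epsilon)\})$ when opposite links have equal delays and bandwidths within a factor $\beta$. With no extra bandwidth, the ratio is unbounded in all these classes. In half-duplex networks, where the two directions of a link have equal delays and share one bandwidth, the ratio is at most $6$ with no extra bandwidth. The upper bounds cover nonlinear and time-varying codes and do not depend on the network size.

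**Keywords:** Age-of-information, multi-path routing, network coding, delay-constrained unicast

## 1 Introduction

Age-of-Information (AoI) [2] measures how stale a receiver's knowledge is. Liu, Zeng, and Chen [1] studied it for a sender that periodically sends a batch of data over a multi-hop network. They showed that finding the AoI-optimal multi-path routing under throughput requirements is weakly NP-hard, and gave exact and approximation algorithms. In this paper we ask whether the AoI they optimize is close to the best that the network can deliver.

**Motivations.** Relays can compute as well as forward. For one sender and one receiver, computing does not help if only throughput matters, by the max-flow min-cut theorem. Neither does it help to deliver a single batch quickly, by the same theorem in the time-expanded network. A periodic task is different, because several batches with different deadlines are in the network together. Wang and Chen [3] discovered that mixing such batches can raise the throughput achievable under a fixed deadline.

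In AoI minimization the roles are reversed: throughput is required and delay is minimized. A bound on the throughput gain says little about this problem, since a tiny shortage of throughput can force routing onto a very long path. We therefore compare the two optimal AoIs for the same task, allowing routing a fraction $\epsilon\ge0$ of extra bandwidth. Tab. 1 summarizes the answer.

**Table 1: Worst-case ratio of the optimal routing AoI to the optimal coded AoI.**

| Networks | Classical bound (Sec. 2) | This work, $0<\epsilon\le 1/2$ | This work, $\epsilon=0$ |
|---|---|---|---|
| Directed | $O(1/\epsilon)$ | $\Theta(\epsilon^{-1/2})$ | unbounded |
| $\beta$-balanced | $O(1/\epsilon)$ | $\Theta(\min\{\epsilon^{-1/2},\beta+\log\frac1\epsilon\})$ | unbounded |
| Full-duplex | $O(1/\epsilon)$ | $\Theta(\log\frac1\epsilon)$ | unbounded |
| Half-duplex | $O(1/\epsilon)$ | at most $6$ | at most $6$ |

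Throughout, links are reliable, codes are zero-error, and routing may split data arbitrarily. As in [1], every batch must be delivered, and AoI is computed from a maximum delay common to all batches. Our **contributions** are as follows.

▷ We prove that in half-duplex networks, routing with six times the maximum delay of any code carries the full throughput of that code (Thm. 2). Optimal routing is thus within a factor $6$ of the best coded AoI.

▷ We prove that routing with $O(n)$ times the delay of a code loses at most a fraction $n^{-2}$ of its throughput in directed networks, and at most a fraction $2^{-n}$ in full-duplex networks (Thm. 2). The classical bound is $O(1/n)$.

▷ We construct networks that match these bounds (Lem. 5 and Lem. 6). In them a binary code has an AoI of $11$ slots, while routing at the same throughput needs an arbitrarily large AoI.

▷ Our main tool for two-way links is a pair of entropy inequalities, valid for all codes, which play the role that Little's law plays for routing (Lem. 3).

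## 2 Related Work

*Delay-constrained unicast.* Wang and Chen [3] gave networks where coding raises the throughput under a fixed deadline $M$ by a factor arbitrarily close to $2$. Chekuri et al. [4] bounded this factor by $8\log(M+1)$, and Chen et al. [5] developed an algebraic approach to the coding capacity. These studies keep the deadline fixed. In our terms, the bound of [4] applies once routing has a logarithmic factor more bandwidth. We study the regime where it has almost none.

*Flows over time.* Applying the theorem of Ford and Fulkerson [6] to a window of consecutive batches gives the following classical bound. If a code has throughput $R$ and maximum delay $M$, then paths of delay at most $L$ can carry $(1-M/L)R$. This yields the $O(1/\epsilon)$ column of Tab. 1, and it is the best earlier bound we know of for small $\epsilon$. We recover it in Lem. 2.

*Multiple unicasts in undirected networks.* Haeupler et al. [7] proved polylogarithmic upper and lower bounds on the coding gain for the completion time of $k$ one-shot sessions. Like them, we start from the dual of a length-bounded flow program and use cuts that move with time. Their analysis can afford to lose constant factors in rate, whereas ours cannot. Zhang et al. [8] recently showed that coding can raise multiple-unicast throughput in undirected networks. They turn a reversible circuit into a network and bound routing through the order of its gates. Our lower bounds use the same kind of certificate, for a single periodic session.

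We also use the folklore exchange of two bits by three XORs, the successive decoding argument behind the generalized network sharing bound [4, 9], and the Lovász extension [10].

## 3 System Model

### 3.1 Preliminary

We follow [1]. The network is a directed graph $G=(V,E)$, with parallel links allowed. Link $e$ has a bandwidth $b_e\ge0$ per slot and a delay $d_e\in\mathbb Z^+$. Nodes have unlimited storage. The sender $s$ generates a batch of size $D$ for the receiver $r$ every $T$ slots, so the throughput is $R=D/T$.

A **directed** network has no further restriction. In the following classes, links come in opposite pairs $e=(u,v)$ and $\bar e=(v,u)$ with $d_e=d_{\bar e}$.

- In a **$\beta$-balanced** network, $b_e\le\beta b_{\bar e}$ for all $e$. The case $\beta=1$ is called **full-duplex**. It is the setting simulated in [1].
- In a **half-duplex** network, each pair shares a single bandwidth $b_e=b_{\bar e}$. It bounds the total amount sent on $e$ and $\bar e$ in a slot.

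**Codes.** Let $X_t$ be the batch generated at time $t\in\{0,T,2T,\dots\}$, and let $X_t$ be constant for every other $t$. Batches are independent discrete random variables of entropy $D$. Entropy is measured in any fixed base, so data may be divided arbitrarily finely.

At time $t$, link $e=(u,v)$ accepts a symbol $Y_{e,t}$, which reaches $v$ at time $t+d_e$. The *knowledge* $K_v(t)$ consists of all symbols that have reached $v$ by time $t$, together with $X_{\le t}$ if $v=s$. For $U\subseteq V$ we write $K_U(t)=(K_v(t))_{v\in U}$. A **code with maximum delay $M$** satisfies the following for all $e=(u,v)$ and $t$.

1. $Y_{e,t}$ is a function of $K_u(t)$.
2. $H(Y_{e,t})\le b_e$. In a half-duplex network, $H(Y_{e,t})+H(Y_{\bar e,t})\le b_e$.
3. $X_t$ is a function of $K_r(t+M)$.

**Routing.** A routing solution splits each batch over simple $s$–$r$ paths, may hold data at nodes, and repeats every $T$ slots while respecting the bandwidths [1]. Its maximum delay $M$ is the time needed for a whole batch to arrive.

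In both cases a batch updates the AoI $M$ slots after it is generated. As shown in [1, Sec. 4], the peak and average AoI are then
$$\Lambda_p=M+T-1,\qquad \Lambda_a=M+(T-1)/2. \tag{1}$$

Let $F(L)$ be the maximum value of a static $s$–$r$ flow that respects the bandwidths and uses only paths of delay at most $L$.

**Lemma 1** ([1, Sec. 6]). *If $F(L)\ge D/T$, some routing solution with period $T$ has maximum delay at most $L+T-1$. Conversely, if a routing solution with period $T$ has maximum delay $L$, then $F(L)\ge D/T$.*

*Proof.* For the first claim, send a flow of value $D/T$ in every slot. For the second, divide the amount of a batch on each path by $T$. Both arguments also apply to shared bandwidths. ∎

### 3.2 Problem Definition

An instance consists of a network, $s$, $r$, $D$, and throughput requirements $R_l\le R_u$. A period $T$ is admissible if $R_l\le D/T\le R_u$. We assume that some code has an admissible period.

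Fix either peak or average AoI. Let $\Lambda^{\rm code}$ be the minimal AoI of a code with an admissible period. Let $\Lambda^{\rm route}(\epsilon)$ be the minimal AoI of a routing solution with an admissible period, after every bandwidth is multiplied by $1+\epsilon$. Thus $\Lambda^{\rm route}(0)$ is the optimum studied in [1]. The **AoI gain of coding** is
$$\Gamma(\epsilon)\triangleq\Lambda^{\rm route}(\epsilon)\,/\,\Lambda^{\rm code}.$$

## 4 Compare Coding with Routing

Our main result follows. All implied constants are absolute.

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $\beta\ge1$. The following hold for both peak and average AoI.*

*(a) Every instance has $\Gamma(\epsilon)\le 2\lceil\sqrt{1+1/\epsilon}\,\rceil-1$. The supremum of $\Gamma(\epsilon)$ over directed networks is $\Theta(\epsilon^{-1/2})$.*

*(b) Every $\beta$-balanced instance has $\Gamma(\epsilon)\le2\lceil\beta\rceil+2\lceil\log_2(1+1/\epsilon)\rceil+2$. The supremum over $\beta$-balanced networks is*
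$$\Theta\big(\min\{\epsilon^{-1/2},\ \beta+\log(1/\epsilon)\}\big).$$

*(c) Every half-duplex instance has $\Gamma(0)\le6$. In contrast, $\Gamma(0)$ is unbounded over full-duplex networks.*

The upper bounds come from the next theorem, which relates any code to a static flow.

**Theorem 2.** *Suppose a network admits a code with throughput $R$ and maximum delay $M$. Let $n\ge1$ be an integer.*

*(a) In every network, $F((2n-1)M)\ge(1-n^{-2})R$.*

*(b) In a $\beta$-balanced network, $F((2\lceil\beta\rceil+2n+2)M)\ge(1-2^{-n})R$.*

*(c) In a half-duplex network, $F(6M)\ge R$.*

*Proof.* Sec. 5 sets up the argument and proves (b) and (c). Part (a) is proved in Appendix A.4. ∎

*Proof of Thm. 1.* Take an optimal code, with period $T$ and maximum delay $M$. Suppose $(1+\epsilon)F(\kappa M)\ge R$ for some $\kappa\ge3$. By Lem. 1 and (1), routing with the enlarged bandwidths achieves
$$\Lambda_p\le\kappa M+2(T-1),\qquad \Lambda_a\le\kappa M+3(T-1)/2.$$
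Hence $\Gamma(\epsilon)\le\kappa$. The upper bounds follow from Thm. 2, with $n=\lceil\sqrt{1+1/\epsilon}\,\rceil$ in (a) and $n=\lceil\log_2(1+1/\epsilon)\rceil$ in (b).

For the lower bounds, a single link (or pair) of bandwidth $D$ with $T=1$ has gain $1$. Together with this, Lem. 5 gives $\Omega(\epsilon^{-1/2})$ for directed networks and $\Omega(\min\{\epsilon^{-1/2},\beta\})$ for $\beta$-balanced ones. Lem. 6 gives $\Omega(\log(1/\epsilon))$ for full-duplex networks, which are $\beta$-balanced for every $\beta$. The larger of the last two bounds has the order stated in (b). Lem. 6 with $\epsilon=0$ completes (c). ∎

The routing used in this proof sends at a constant rate on each path and holds data only at the sender. So for a given period, any $\alpha$-approximation algorithm for the min-max-delay flow problem, such as that of [11] for directed networks, comes within $\alpha$ times the above bounds of every code with that period.

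## 5 Structures of Coded Solutions

In this section we fix a code with throughput $R$ and maximum delay $M$, and an integer $L\ge1$. Our goal is to bound the shortage
$$\gamma\triangleq R-F(L).$$

### 5.1 Link Prices and Node Potentials

Codes may vary with time, so we average. Let $\langle\cdot\rangle$ be a Banach limit over $t$, that is, a positive, linear, shift-invariant functional on bounded sequences with $\langle1\rangle=1$. Then $\langle H(X_t)\rangle=R$.

We assume unit delays without loss of generality. To arrange this, replace each link $e$ by a path of $d_e$ links of the same bandwidth, with opposite links sharing the new nodes. The new nodes simply forward. This preserves $F$, balancedness, and each average $\langle H(Y_{e,t})\rangle$.

We use the bandwidths only through numbers $c_e\ge\langle H(Y_{e,t})\rangle$. In a half-duplex network we choose them with $c_e+c_{\bar e}=b_e$. Otherwise we set $c_e=b_e$.

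By linear programming duality, there are prices $y_e\ge0$ such that every $s$–$r$ path with at most $L$ links has price at least $1$, and
$$\sum_{e\in E}c_ey_e=F(L).$$
In a half-duplex network, $y_e=y_{\bar e}$.

For each *lag* $\tau\in\{0,\dots,L\}$, let $\phi_\tau(v)$ be the least price of an $s$–$v$ path with at most $\tau$ links, truncated at $1$. It equals $1$ if there is no such path. For every link $e=(u,v)$,
$$\phi_\tau(s)=0,\qquad\phi_\tau(r)=1,\qquad\phi_{\tau+1}\le\phi_\tau,\qquad \phi_{\tau+1}(v)\le\phi_\tau(u)+y_e. \tag{2}$$
Write $x^+=\max\{x,0\}$. For $0\le\tau<L$, define
$$\delta_\tau(e)=\phi_{\tau+1}(v)-\phi_\tau(u),\qquad \sigma_\tau(e)=y_e-\delta_\tau(e)^+\ge0,\qquad S_\tau=\sum_ec_e\sigma_\tau(e).$$
The *slack* $S_\tau$ is the part of the total price that buys no progress at lag $\tau$.

### 5.2 Information in Transit

For $U\subseteq V$, $j\ge0$, and $f:V\to\mathbb R_{\ge0}$, define
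$$g_j(U)=\big\langle H(K_U(t)\mid X_{\le t-j})\big\rangle,\qquad \hat g_j(f)=\int_0^\infty g_j(\{v:f(v)>\theta\})\,d\theta.$$
Let $Q_\tau=\hat g_M(\phi_\tau)$. It measures how far the information of the last $M$ slots has advanced in the potential $\phi_\tau$.

**Lemma 2.** *For $0\le\tau<L$, we have $\gamma+S_\tau\le Q_\tau-Q_{\tau+1}$. Consequently,*
$$\sum_{\tau=0}^{L-1}(\gamma+S_\tau)\le MR. \tag{3}$$

*Proof.* See Appendix A.1. ∎

Dropping the slacks in (3) gives the classical bound $\gamma\le MR/L$. Lem. 2 also shows that a shortage requires information to be stored at nodes whose potential changes with the lag. For routing, Little's law bounds the amount stored in such a region by $M$ times the traffic entering it, and also by $M$ times the traffic leaving it. The next lemma gives substitutes for both bounds.

**Lemma 3.** *Let $a,a'$ be integers with $M\le a$ and $a+M\le a'\le L-M$. Set $f_i=\phi_{a-i}-\phi_{a'+i}$ for $0\le i\le M$. In every network,*
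$$\sum_{\tau=a}^{a'-1}(\gamma+S_\tau)\ \le\ \sum_{i=0}^{M-1}\sum_{e=(u,v)}c_e\big(f_i(v)-f_{i+1}(u)\big)^+, \tag{4}$$
$$\sum_{\tau=a}^{a'-1}(\gamma+S_\tau)\ \le\ \sum_{i=0}^{M-1}\sum_{e=(u,v)}c_e\big(f_i(u)-f_{i+1}(v)\big)^+. \tag{5}$$

*Proof.* See Appendix A.2. ∎

Inequality (4) charges the links entering the regions where $f_i$ is large, and (5) charges the links leaving them. The second is harder. A relay may store copies that never leave, so stored entropy is not bounded by outgoing traffic. We also cannot obtain (5) from (4) by reversing the code, since it may be nonlinear.

### 5.3 Networks with Opposite Links

Let $L=\kappa M$ for an integer $\kappa$, and group the lags into blocks:
$$B_j=\sum_{\tau=jM}^{(j+1)M-1}(\gamma+S_\tau),\qquad 0\le j\le\kappa-1.$$
When links come in pairs, the right sides of (4) and (5) are bounded by the slacks of the two neighboring blocks.

**Lemma 4.** *Suppose $\gamma>0$ and $1\le i\le j\le\kappa-2$. In a $\beta$-balanced network,*
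$$B_i+\dots+B_j\le\min\{\beta B_{i-1}+B_{j+1},\ B_{i-1}+\beta B_{j+1}\}. \tag{6}$$
*In a half-duplex network,*
$$B_i+\dots+B_j<2\min\{B_{i-1},\,B_{j+1}\}. \tag{7}$$

*Proof.* See Appendix A.3. ∎

*Proof of Thm. 2(c).* Take $\kappa=6$ and suppose $\gamma>0$. Let $B_j$ be the smallest of $B_1,\dots,B_4$. If $j\le2$, then (7) gives $B_{j+1}+B_{j+2}<2B_j$. If $j\ge3$, it gives $B_{j-2}+B_{j-1}<2B_j$. Both contradict the choice of $j$. ∎

*Proof of Thm. 2(b).* Let $\ell=\lceil\beta\rceil+n$ and $\kappa=2\ell+2$. We may assume $\gamma>0$. Let $B_j$ be the smallest of $B_1,\dots,B_{2\ell}$. Inequalities (3) and (6) are unchanged when the order of the blocks is reversed, so we may assume $j\le\ell$.

Put $W_i=B_{j+1}+\dots+B_{j+i}$. For $1\le i\le\ell$, inequality (6) gives $W_i\le\beta B_j+B_{j+i+1}$. Equivalently,
$$W_{i+1}-\beta B_j\ge2\,(W_i-\beta B_j).$$
At $i=\lceil\beta\rceil+1$, the choice of $j$ gives $W_i-\beta B_j\ge B_j\ge M\gamma$. After $n$ doublings, $W_{\ell+1}\ge2^nM\gamma$. By (3), $W_{\ell+1}\le MR$. Hence $\gamma\le2^{-n}R$. ∎

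## 6 Networks with Large Coding Gains

Both constructions have unit delays and $R_l=R_u=D$. Thus $T=1$, and the peak AoI, the average AoI, and the maximum delay coincide.

In the first network, routing must use one long path. The code repeatedly exchanges the bit on this path for a fresher one, through links that routing can hardly use.

**Lemma 5.** *Let $k\ge1$ be an integer and let $10k\le\beta\le\infty$. There is a $\beta$-balanced instance (a directed one if $\beta=\infty$) with $4k+2$ nodes in which a binary code has maximum delay $11$, while $\Lambda^{\rm route}(\epsilon)\ge2k+1$ for all $0\le\epsilon\le(10k)^{-2}$.*

*Proof.* See Appendix A.5. ∎

In particular, $\Gamma(0)$ can grow linearly with the number of nodes in a directed network.

With full-duplex links this construction fails, because routing can perform the exchanges on the opposite links. Our second network fills those opposite links with other streams, which are supplied recursively. Its size is exponential in $k$.

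**Lemma 6.** *For every integer $k\ge1$, there is a full-duplex instance with unit bandwidths in which a binary code has maximum delay $11$, while $\Lambda^{\rm route}(\epsilon)\ge k$ for all $0\le\epsilon\le16^{-k}$.*

*Proof.* See Appendix A.6. ∎

## 7 Conclusion

We compared multi-path routing with arbitrary zero-error coding for a periodic task with throughput requirements over reliable links. The worst-case AoI gain of coding depends on how the two directions of a link are related. It is at most $6$ when they have equal delays and share a bandwidth. For full-duplex and directed links it is unbounded, and $\epsilon$ extra bandwidth reduces it to $\Theta(\log(1/\epsilon))$ and $\Theta(\epsilon^{-1/2})$, respectively. We have not optimized constants, and the exact worst-case gain for half-duplex networks remains open.

## A Appendix

### A.1 Proof of Lem. 2

All knowledge at time $t$ is a function of $X_{\le t}$. Hence $g_0=0$ and $0\le g_M\le MR$, so $0\le Q_\tau\le MR$.

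If $r\in U$, then $K_U(t)$ determines $X_{\le t-M}$. Since batches are independent, $g_{M+i}(U)=g_M(U)+iR$ for $i\ge0$. The set $\{\phi_\tau>\theta\}$ contains $r$ for $0\le\theta<1$ and is empty for $\theta\ge1$. Therefore
$$\hat g_{M+i}(\phi_\tau)=Q_\tau+iR. \tag{8}$$

Next let $U'\subseteq U$ with $s\notin U'$. Then $K_{U'}(t+1)$ is a function of $K_U(t)$ and the symbols sent at time $t$ from $V\setminus U$ to $U'$. Conditioning on $X_{\le t-j}$ and averaging gives
$$g_{j+1}(U')\le g_j(U)+\sum_{e=(u,v):\ u\notin U,\ v\in U'}c_e.$$
Apply this to the level sets of functions $0\le f'\le f$ with $f'(s)=0$. Link $(u,v)$ is counted exactly when $f(u)\le\theta<f'(v)$. Integrating over $\theta$,
$$\hat g_{j+1}(f')\le\hat g_j(f)+\sum_{e=(u,v)}c_e\big(f'(v)-f(u)\big)^+. \tag{9}$$

Take $j=M$, $f'=\phi_{\tau+1}$, and $f=\phi_\tau$. By (8), we obtain $Q_{\tau+1}+R\le Q_\tau+F(L)-S_\tau$. This is the first claim, and summing over $\tau$ gives (3). ∎

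### A.2 Proof of Lem. 3

By (2), we have $0\le f_0\le\dots\le f_M$, and each $f_i$ vanishes at $s$ and at $r$.

**First**, we prove (4). The function $g_M$ is submodular, because entropy is, and $g_M(\emptyset)=0$. The Lovász extension of such a function is convex and positively homogeneous [10], and hence subadditive. Since $\phi_a=\phi_{a'}+f_0$, Lem. 2 gives
$$\sum_{\tau=a}^{a'-1}(\gamma+S_\tau)\le Q_a-Q_{a'}\le\hat g_M(f_0).$$
Now apply (9) with $f'=f_i$, $f=f_{i+1}$, and $j=M-i-1$, for $i=0,\dots,M-1$. As $\hat g_0=0$, we obtain (4).

**Second**, we prove (5). We use the following *chain bound*. Suppose collections of random variables satisfy $C_j\cup\{Z_j\}\subseteq C_{j+1}$ for $j=1,\dots,q$. Then for any $Y$,
$$\sum_{j=1}^qI(Z_j;Y\mid C_j)+H(Y\mid C_{q+1})\le H(Y). \tag{10}$$
Indeed, the $j$-th term of the sum is at most $H(Y\mid C_j)-H(Y\mid C_{j+1})$.

Fix $t$. Until the averaging step, all entropies are conditioned on $X_{\le t-M}$.

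*Notation.* Number the nodes $v_1,\dots,v_{|V|}$ so that $\lambda_k=\phi_{a'}(v_k)$ is nonincreasing in $k$. Put
$$\mu_k=\phi_a(v_k)=\lambda_k+f_0(v_k),\qquad Z_k=K_{v_k}(t).$$
List the symbols sent at times $t,\dots,t+M-1$ in chronological order as $Y_1,\dots,Y_N$. If $Y_m$ is sent on $(u,v)$ at time $t+i$, set
$$\pi_m=\phi_{a+i+1}(v),\qquad h_m=f_{i+1}(v),\qquad \pi'_m=\phi_{a+i}(u),\qquad h'_m=f_i(u).$$
Define
$$\mathcal C_m(k,\theta,\eta)=\{Z_l:\ l<k,\ \mu_l>\theta\}\ \cup\ \{Y_j:\ j\le m,\ \pi_j>\theta,\ h_j\le\eta\}.$$
This collection grows with $m$, $k$, and $\eta$, and shrinks as $\theta$ grows. For $0\le\theta<1$, let
$$A_m(\theta)=\mathcal C_m(|V|+1,\theta,\infty),\qquad J(\theta)=\{k:\lambda_k\le\theta<\mu_k\},\qquad C_m(k,\theta)=\mathcal C_m(k,\theta,\theta-\lambda_k).$$
We track the quantity
$$\Psi_m(\theta)=H(A_m(\theta))-\sum_{k\in J(\theta)}H\big(Z_k\mid C_m(k,\theta)\big).$$

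*Initial value.* The collection $A_0(\theta)$ consists of the $Z_l$ with $\lambda_l>\theta$, followed in our order by the $Z_k$ with $k\in J(\theta)$. For such a $k$, the members of $A_0(\theta)$ that precede $Z_k$ form $C_0(k,\theta)$. By the chain rule,
$$\Psi_0(\theta)=H\big(K_{\{\phi_{a'}>\theta\}}(t)\big). \tag{11}$$

*Final value.* The receiver has $\lambda=\mu=1$, and every symbol sent to it has $\pi=1$ and $h=0$. So for $k\in J(\theta)$, the collection $C_N(k,\theta)$ determines $K_r(t+M)$, hence $X_{\le t}$, hence $Z_k$. The sum in $\Psi_N$ therefore vanishes.

Moreover, if $\phi_{a+M}(v)>\theta$, then $v\ne s$ and $\phi_{a+i}(v)>\theta$ for $0\le i\le M$. So $A_N(\theta)$ contains $K_v(t)$ and every listed symbol sent to $v$. Thus
$$\Psi_N(\theta)\ge H\big(K_{\{\phi_{a+M}>\theta\}}(t+M)\big). \tag{12}$$

*Increments.* We claim that
$$\int_0^1\big(\Psi_m(\theta)-\Psi_{m-1}(\theta)\big)\,d\theta\ \le\ \big[(\pi_m-\pi'_m)^++(h'_m-h_m)^+\big]H(Y_m). \tag{13}$$
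If $\theta\ge\pi_m$, the integrand is zero. Otherwise it equals
$$H\big(Y_m\mid A_{m-1}(\theta)\big)+\sum_{k\in J(\theta):\ \theta-\lambda_k\ge h_m}I\big(Z_k;Y_m\mid C_{m-1}(k,\theta)\big). \tag{14}$$
For $k<k'$ in $J(\theta)$, we have $C_{m-1}(k,\theta)\cup\{Z_k\}\subseteq C_{m-1}(k',\theta)$. Also $C_{m-1}(k,\theta)\cup\{Z_k\}\subseteq A_{m-1}(\theta)$ for every $k\in J(\theta)$. By (10), expression (14) is at most $H(Y_m)$. So the range $\pi'_m\le\theta<\pi_m$ contributes at most $(\pi_m-\pi'_m)^+H(Y_m)$.

It remains to consider $\theta<\min\{\pi_m,\pi'_m\}$. Let $v_l$ be the node that sends $Y_m$. Then $\mu_l\ge\pi'_m>\theta$, so $v_l\neq s$. The symbol $Y_m$ is a function of $Z_l$ and of the listed symbols $Y_j$ that reached $v_l$ by the time $Y_m$ was sent. Each such $Y_j$ has
$$j<m,\qquad\pi_j\ge\pi'_m>\theta,\qquad h_j\le h'_m.$$
Hence the first term of (14) is zero.

If $\theta-\lambda_k\ge h'_m$, then also
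$$\lambda_l=\mu_l-f_0(v_l)>\theta-h'_m\ge\lambda_k,$$
so $l<k$. In that case $Y_m$ is a function of $C_{m-1}(k,\theta)$, and the $k$-th term of (14) is zero.

Only terms with $h_m\le\theta-\lambda_k<h'_m$ survive, and there are none if $h'_m\le h_m$. Otherwise, substitute $\eta=\theta-\lambda_k$ in each term. The integral over the remaining range of $\theta$ is at most
$$\int_{h_m}^{h'_m}\ \sum_{k:\ \mu_k-\lambda_k>\eta}I\big(Z_k;Y_m\mid\mathcal C_{m-1}(k,\lambda_k+\eta,\eta)\big)\,d\eta.$$
Fix $\eta$, and let $k<k'$ be indices in this sum. Since $\mu_k>\lambda_k+\eta\ge\lambda_{k'}+\eta$,
$$\mathcal C_{m-1}(k,\lambda_k+\eta,\eta)\cup\{Z_k\}\subseteq\mathcal C_{m-1}(k',\lambda_{k'}+\eta,\eta).$$
By (10) again, the sum is at most $H(Y_m)$. This proves (13).

*Averaging.* Sum (13) over $m$, use (11) and (12), and average over $t$. The integrals of the right sides of (11) and (12) are finite sums with coefficients independent of $t$, so they commute with averaging. Let $\Omega$ denote the right side of (5). We obtain
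$$\hat g_{2M}(\phi_{a+M})-Q_{a'}\le\sum_{\tau=a}^{a+M-1}\big(F(L)-S_\tau\big)+\Omega.$$
By (8), the first term equals $Q_{a+M}+MR$. Therefore
$$\sum_{\tau=a}^{a+M-1}(\gamma+S_\tau)+Q_{a+M}-Q_{a'}\le\Omega.$$
Finally, Lem. 2 gives $Q_{a+M}-Q_{a'}\ge\sum_{\tau=a+M}^{a'-1}(\gamma+S_\tau)$, and (5) follows. ∎

### A.3 Proof of Lem. 4

Apply Lem. 3 with $a=iM$ and $a'=(j+1)M$. The left sides of (4) and (5) both equal $B_i+\dots+B_j$.

For $0\le k<M$, put $p=a-k-1$ and $q=a'+k$. Then $p$ ranges over the lags of block $i-1$, and $q$ over those of block $j+1$. For $e=(u,v)$,
$$f_k(v)-f_{k+1}(u)=\delta_p(e)+\delta_q(\bar e),\qquad f_k(u)-f_{k+1}(v)=\delta_q(e)+\delta_p(\bar e). \tag{15}$$
By (2), for every lag $\tau<L$,
$$\delta_\tau(e)\le y_e,\qquad\delta_\tau(e)+\delta_\tau(\bar e)\le0. \tag{16}$$

**Balanced networks.** By (16), any two lags $\tau,\tau'$ satisfy
$$\delta_\tau(e)+\delta_\tau(\bar e)^+\le y_e,\qquad \delta_{\tau'}(\bar e)+\delta_{\tau'}(e)^+\le y_{\bar e}.$$
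Adding these gives
$$\delta_\tau(e)+\delta_{\tau'}(\bar e)\le\sigma_\tau(\bar e)+\sigma_{\tau'}(e).$$
The right side is nonnegative, and $c_e\le\beta c_{\bar e}$. So by (15), the $k$-th inner sum in (4) is at most $\beta S_p+S_q$, and that in (5) is at most $\beta S_q+S_p$. Summing over $k$ and using $\gamma>0$ gives (6).

**Half-duplex networks.** Here $y_e=y_{\bar e}$, and we claim that
$$\delta_\tau(e)+\delta_{\tau'}(\bar e)\le2\sigma_{\tau'}(e).$$
If $\delta_{\tau'}(e)\ge0$, then by (16) the left side is at most $y_e-\delta_{\tau'}(e)=\sigma_{\tau'}(e)$. Otherwise $\sigma_{\tau'}(e)=y_e$, and the left side is at most $2y_e$.

So by (15), the $k$-th inner sum in (4) is at most $2S_q$, and that in (5) is at most $2S_p$. Summing over $k$ gives the bounds $2(B_{j+1}-M\gamma)$ and $2(B_{i-1}-M\gamma)$. Since $\gamma>0$, inequality (7) follows. ∎

### A.4 Proof of Thm. 2(a)

Use the setup of Sec. 5.1 with $P=nM$ and $L=(n-1)M+P=(2n-1)M$. We decode $n$ consecutive groups of batches, each with its own moving cut. Consecutive cuts overlap for $M$ slots. We raise both the threshold and the starting lag from one cut to the next, so that the overlaps cost nothing on average.

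Fix a time $t_0$ and a number $\omega\in[0,1)$. Let $t_k=t_0+kP$. For each *stage* $k=0,\dots,n-1$, define
$$\theta_k=\frac{k+\omega}{n},\qquad\ell_k(t)=kM+t-t_k,\qquad U_k(t)=\{v:\phi_{\ell_k(t)}(v)>\theta_k\}.$$
Stage $k$ runs from time $t_k$ to time $t_{k+1}+M$, except that the last stage ends at $t_n$. All lags used lie in $[0,L]$. The set $U_k(t)$ shrinks with $t$, contains $r$, and excludes $s$.

A symbol sent on $(u,v)$ at time $t$ *crosses* stage $k$ if $u\notin U_k(t)$ and $v\in U_k(t+1)$. We select a crossing symbol for stage $k$ in two cases.

- It is *regular* if $t_k\le t<t_{k+1}$.
- It is *extra* if $k\le n-2$, $t_{k+1}\le t<t_{k+1}+M$, and $u\in U_{k+1}(t)$.

**First**, we show that the selected symbols and $X_{<t_0}$ determine $X_{\le t_n-M}$. Suppose they determine $X_{<t_k}$. During stage $k$, let $W(t)=U_k(t)\cap U_{k+1}(t)$ if $k\le n-2$ and $t\ge t_{k+1}$. Let $W(t)=U_k(t)$ otherwise. These sets shrink with $t$.

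Since $s\notin W(t_k)$, the knowledge $K_{W(t_k)}(t_k)$ is a function of $X_{<t_k}$. Every symbol sent at time $t$ from $u\notin W(t)$ into $W(t+1)$ is selected:

- If $t<t_{k+1}$, it is regular for stage $k$.
- If $t\ge t_{k+1}$ and $u\notin U_{k+1}(t)$, it is regular for stage $k+1$, because $M\le P$.
- In the remaining case, it is extra for stage $k$.

By induction on $t$, the knowledge $K_{W(t)}(t)$ is determined throughout the stage. As $r\in W(t)$, this yields $X_{\le t_{k+1}}$ if $k\le n-2$, and $X_{\le t_n-M}$ if $k=n-1$.

Let $N_e(\omega)$ be the number of pairs $(k,\ell)$ such that the symbol on $e$ at lag $\ell$ is selected for stage $k$. It does not depend on $t_0$. Comparing entropies and averaging over $t_0$,
$$(nP-M)R\le\sum_ec_eN_e(\omega). \tag{17}$$

**Second**, we show that $\int_0^1N_e(\omega)\,d\omega\le nPy_e$ for each $e=(u,v)$. The map $(k,\omega)\mapsto\theta=\theta_k$ is a bijection onto $[0,1)$, with $d\omega=n\,d\theta$. If $e$ is selected at lag $\ell$ for the threshold $\theta$, then (2) gives $\theta=\phi_\ell(u)+z$ for some $0\le z<y_e$. Hence
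$$\int_0^1N_e(\omega)\,d\omega=n\int_0^{y_e}|\mathcal L(z)|\,dz,$$
where $\mathcal L(z)$ is the set of lags $\ell$ such that $\phi_\ell(u)+z<1$ and $e$ is selected at lag $\ell$ for this threshold.

Fix $z$. For $0\le\ell\le L$, put
$$k(\ell)=\lfloor n(\phi_\ell(u)+z)\rfloor,\qquad j(\ell)=\ell-Mk(\ell).$$
Since $k(\ell)$ is nonincreasing, $j(\ell+1)\ge j(\ell)+1$. For $\ell\in\mathcal L(z)$, the stage is $k(\ell)$, and $j(\ell)\ge0$ is the time elapsed in that stage.

We claim that $j(\ell-P)<0$ whenever $\ell\in\mathcal L(z)$ and $\ell\ge P$. For a regular symbol, $j(\ell)<P$ and the claim is immediate. For an extra symbol, $j(\ell)<P+M$. At the same moment the next stage has lag $\ell+M-P$, so the condition $u\in U_{k+1}(t)$ reads
$$\phi_{\ell+M-P}(u)>\phi_\ell(u)+z+1/n.$$
Thus $k(\ell-P)\ge k(\ell+M-P)\ge k(\ell)+1$, and $j(\ell-P)\le j(\ell)-P-M<0$.

By the claim, no two elements of $\mathcal L(z)$ differ by $P$ or more. So $|\mathcal L(z)|\le P$, as required.

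**Finally**, integrating (17) over $\omega$ gives $(nP-M)R\le nP\,F(L)$. With $P=nM$, this is $F(L)\ge(1-n^{-2})R$. ∎

### A.5 Proof of Lem. 5

Both constructions use the following *cut observation*. Suppose an $s$–$r$ cut has bandwidth at most $D+\xi$. Then any flow of value $D$ sends at most $\xi$ backward across the cut. It also sends at least $1-\xi$ on each forward link of the cut whose bandwidth is at least $1$.

**Network.** Let $D=k+1$. Besides $s$ and $r$, there are nodes $u_i,w_i,u'_i,w'_i$ for $i=1,\dots,k$. The following links have unit bandwidth:

- the long path $p_0=\langle s,w_1,w'_1,w_2,w'_2,\dots,w_k,w'_k,r\rangle$;
- the short paths $p_i=\langle s,u_i,u'_i,r\rangle$;
- the cross links $(w_i,u_i)$, $(u'_i,w_i)$, and $(w'_i,u'_i)$.

If $\beta<\infty$, give each link an opposite link of bandwidth $1/\beta$.

**Code.** Batch $t$ consists of bits $x_0(t),\dots,x_k(t)$, taken to be zero for $t<0$. Additions are modulo $2$. The sender puts $x_i(t)$ on the first link of $p_i$.

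We maintain that $w_i$ has the bit $z=x_{i-1}(t-5)$ at time $t$. For $i=1$ this is arranged by holding. With $x=x_i(t)$, the following transmissions take place for every $t$.

| Arrival time | Link | Symbol |
|---|---|---|
| $t+1$ | $(s,u_i)$ | $x$ |
| $t+1$ | $(w_i,u_i)$ | $z$ |
| $t+2$ | $(u_i,u'_i)$ | $x+z$ |
| $t+3$ | $(u'_i,w_i)$ | $x+z$ |
| $t+4$ | $(w_i,w'_i)$ | $x$ |
| $t+5$ | $(w'_i,u'_i)$ and the next link of $p_0$ | $x$ |
| $t+6$ | $(u'_i,r)$ | $z$ |

Each symbol can be computed by its sender, and each link carries one bit per slot. For $i<k$, node $w_{i+1}$ has $x_i(t)$ at time $t+5$, as required. Streams $x_0,\dots,x_{k-1}$ reach $r$ with delay $11$, and stream $x_k$ with delay $5$.

**Routing.** Consider a flow of value $D$ on simple paths, under the enlarged bandwidths. Order the nodes as
$$s,\ u_1,w_1,u'_1,w'_1,\ u_2,\ \dots,\ w'_k,\ r.$$
Each of $p_0,\dots,p_k$ is increasing in this order, and each cross link goes back by one position. So every prefix cut has bandwidth at most $D+\xi$, where
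$$\xi=\epsilon(k+1)+(1+\epsilon)/\beta\le2k\epsilon+2/\beta.$$
By the cut observation, link $(s,w_1)$ carries at least $1-\xi$, and each cross link carries at most $\xi$. The opposite of a cross link has bandwidth at most $\xi$.

A simple path that starts with $(s,w_1)$ and differs from $p_0$ first leaves $p_0$ on one of the $3k$ links $(w_i,u_i)$, $(w'_i,u'_i)$, $(w_i,u'_i)$. Hence $p_0$ itself carries at least
$$1-(3k+1)\xi\ \ge\ 1-8k^2\epsilon-8k/\beta\ \ge\ 1-0.08-0.8\ >\ 0.$$
The delay of $p_0$ is $2k+1$. By Lem. 1, every routing solution has maximum delay at least $2k+1$. ∎

### A.6 Proof of Lem. 6

**Network.** Every link below has unit bandwidth and comes with an opposite link. A pair is either *vertical*, or has one direction called *forward* and the other *backward*. Every node other than $r$ has a *depth*, and $s$ has depth $0$.

We define *modules* recursively. All modules share $s$ and $r$. A module of order $j$ has one forward *output link*, whose tail has depth $j$ and whose head is assigned when the module is used.

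A module of order $1$ has nodes $w_0,w_1$ of depths $0,1$, joined by a vertical pair. It has the forward link $(s,w_0)$ and an output link leaving $w_1$. We call $w_0,w_1$ its *column*.

For $j\ge1$, a module of order $j+1$ consists of:

- a column $w_0,\dots,w_{j+1}$, where $w_i$ has depth $i$ and consecutive nodes are joined by vertical pairs;
- for each $i=1,\dots,j$, a node $u_i$ of depth $i$, and two new modules of order $i$ whose output links end at $u_i$;
- one further new module of order $j$, whose output link ends at $w_j$;
- for each $i=1,\dots,j$, four new forward links $(u_i,w_i)$, $(u_i,w_0)$, $(w_0,r)$, and $(w_{i-1},r)$;
- the forward links $(s,w_0)$ and $(w_j,r)$, and an output link leaving $w_{j+1}$.

The network is one module of order $k$, with its output link ending at $r$.

Let $N_j$ count the modules inside a module of order $j$, including itself. Then $N_1=1$ and $N_{j+1}=1+N_j+2\sum_{i\le j}N_i$, so $N_j\le4^{j-1}$ by induction. Set $D=N_k$. Each batch has one bit for each module, which the sender puts on that module's link $(s,w_0)$.

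**Code.** We show by induction that each module can do the following.

1. Its own bit reaches the head of its output link exactly $8$ slots after generation.
2. The bits of all other modules inside it are decoded by $r$ within $11$ slots.

A module of order $1$ simply holds and forwards its bit. Consider a module of order $j+1$. The second input of each $u_i$ is forwarded through $(u_i,w_0)$ and its own copy of $(w_0,r)$, with total delay $10$. The input of $w_j$ from the further module is forwarded through $(w_j,r)$, with total delay $9$.

Now fix $t$. Let $x_0$ be the module's own bit generated at time $t$. For $1\le i\le j$, let $x_i$ be the bit that reaches $u_i$ on its first input at time $t+2$. It was generated at time $t-6$. The remaining transmissions are as follows, for $i=1,\dots,j$.

| Arrival time | Link | Symbol |
|---|---|---|
| $t+1$ | $(s,w_0)$ | $x_0$ |
| $t+2$ | $(w_0,u_i)$, backward | $x_0$ |
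| $t+3$ | $(u_i,w_i)$ | $x_0+x_i$ |
| $t+4$ | $(w_i,w_{i-1})$, vertical | $x_0+x_i$ |
| $t+5$ | $(w_{i-1},r)$ | $x_1$ if $i=1$, and $x_{i-1}+x_i$ otherwise |
| $t+6$ | $(r,w_j)$, backward | $x_j$ |
| $t+7$ | $(w_j,w_{j+1})$, vertical | $x_0$ |
| $t+8$ | output link | $x_0$ |

At time $t+5$ the receiver decodes $x_1,\dots,x_j$ in turn, with delay $11$. Node $w_j$ then recovers $x_0$ from $x_0+x_j$ and $x_j$. Each directed link carries at most one bit per slot. This completes the induction, so the code has maximum delay $11$.

**Routing.** Treat each column as one group, and each other node as a group by itself. The forward links form an acyclic graph on the groups. To see this, order each module as its submodules, then its nodes $u_i$, then its column, with $s$ first and $r$ last overall.

Every group other than $s$ and $r$ has equally many forward links entering and leaving. This number is $2$ for a node $u_i$, $1$ for a column of order $1$, and $2j+2$ for a column of order $j+1$. The sender has $D$ outgoing forward links. Hence exactly $D$ links cross each prefix cut of this order from the sender's side, and all of them are forward links.

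There are $D$ columns and at most $(D-1)/2$ nodes $u_i$. So there are at most $2D$ prefix cuts.

Consider a flow of value $D$ under the enlarged bandwidths, and apply the cut observation with $\xi=\epsilon D$. The outermost output link carries at least $1-\xi$. Each backward link crosses some prefix cut backward, so the paths containing a backward link carry at most $2D\xi$ in total. Moreover,
$$(2D+1)\xi\le3D^2\epsilon\le3\cdot16^{k-1}\cdot16^{-k}<1.$$
So some path with positive flow uses the outermost output link and no backward link.

This path goes from depth $0$ to depth $k$. Forward links never increase the depth, and a vertical link increases it by at most one. The path therefore has at least $k$ links. By Lem. 1, every routing solution has maximum delay at least $k$. ∎
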